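\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A Short Proof of Local Stability for an Underactuated Cable Suspended System Using Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This article gives a short proof of the stability theorem of Nair, Banavar and Maithripala for a ball moving freely on a plate that hangs from three quadrotors by taut cables. At hover, their closed loop is to first order a cascade of damped oscillators. Provided that the denominators in the control law stay away from zero at hover, this yields local exponential stability of the ball's position, the plate's height and attitude, and the tracking errors, together with convergence of the plate's horizontal velocity. The proof works for all positive gains and needs no separation of timescales.
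\end{abstract}

\section{Introduction}
A team of quadrotors can lift a load with cables and control both its position and its attitude. In \cite{lee}, the load is a rigid body. The thrusts are first designed as though they could point in any direction, and are then realized by the attitude controller of \cite{leetrack}. In \cite{nbm}, Nair, Banavar and Maithripala extend this design to a plate carrying a free ball. Their main result \cite[Theorem 3]{nbm} states that, for suitable gains and sufficiently fast quadrotor attitude loops, the quadrotors' attitude errors are exponentially stable, the ball's position and the plate's height and attitude are asymptotically stable, and the plate's horizontal velocity is bounded.

The argument in \cite{nbm} has three parts. The ball and plate are treated with two Lyapunov functions with cross terms, bounds on cubic and quartic terms, and a $6\times6$ matrix condition on the gains. The horizontal velocity is handled by an input-to-state estimate. The quadrotors are then included by Tikhonov's theorem. In the arXiv version, two of these steps need repair. The matrix has the positive diagonal entry $2k_6$ and so cannot be negative definite. Moreover, the singular perturbation theorem \cite[Theorem 11.4]{khalil} asks for exponential stability of the reduced system, which is more than \cite[Theorem 1]{nbm} asserts.

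Here, all three parts are replaced by one observation. To first order at hover, the ball, the height, the plate's attitude, the tether errors and the quadrotors' attitude errors are damped oscillators, and the coupling runs in one direction only: from the quadrotors to the tethers to the ball and plate. The size of the coupling is therefore irrelevant and we never compute it. We obtain exponential stability for all positive gains, and exponential decay makes the horizontal acceleration integrable. Like the stability statements of \cite{nbm}, the result is local and concerns the exact model with taut cables. We also spell out the conditions (A1) and (A2), implicit in \cite{nbm}, under which the control law is defined near hover.

The tools are classical \cite{khalil} and have been applied to related systems. The closest in method is \cite{goodarzi}, where a linear feedback for a rigid load is designed on the linearized model and the quadrotors' attitudes are included by a Lyapunov argument without timescale separation. In \cite{pereira}, the closed loop of a bar carried by two vehicles is linearized and split into smaller motions. In \cite{lopez}, the attitude error of a single vehicle is treated as a decaying perturbation of its position loop. The model and controller below are those of \cite{nbm}, which builds on \cite{lee}. Our contribution is the analysis of this closed loop.

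Section \ref{pf} recalls the model. Section \ref{cd} goes through the three stages of the controller and proves stability along the way, ending with the main result, Theorem \ref{main}.

\section{Problem Formulation}\label{pf}
The plate has mass $m_p$, inertia $J_p$, centre of mass $o_p$, attitude $R_p\in SO(3)$ and height $h=e_3^To_p$. The ball has mass $m_b$ and is located at $o_p+R_pEr_b$, where $r_b\in\mathbb{R}^2$ and $E=[e_1\ e_2]$. For $i=1,2,3$, a tether of length $l_i$ and direction $q_i\in S^2$ joins the point $o_p+R_px_i$ of the plate to a quadrotor of mass $m_i$, inertia $J_i$ and attitude $R_i$. Masses and lengths are positive, and inertias are symmetric and positive definite. The inputs are the moments $M_i$ and the magnitudes $f_i$ of the thrusts $T_i=f_iR_ie_3$.

We write $\hat{a}b=a\times b$, and $\vee$ denotes the inverse of the hat map. Near the identity, put $R_p=\exp\hat\theta$. The aim is to stabilize
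$$X=(r_b,\dot r_b,h,\dot h,\theta,\Omega_p)$$
at zero, where $\Omega_p$ is the plate's angular velocity. The origin of a system with state $w$ is called \emph{exponentially stable} if there are $C,\gamma>0$ and a neighbourhood of the origin such that $\|w(t)\|\le Ce^{-\gamma(t-t_0)}\|w(t_0)\|$ for all $t\ge t_0$ whenever $w(t_0)$ lies in that neighbourhood. All $O(\cdot)$ estimates hold near the equilibrium, uniformly in time.

\subsection{Equations of Motion}
The kinematics are $\dot R_p=R_p\hat\Omega_p$, $\dot R_i=R_i\hat\Omega_i$ and $\dot q_i=\omega_i\times q_i$, with $\omega_i\perp q_i$. Introduce the abbreviations
\begin{align*}
a_b={}&R_p^T(\ddot o_p+ge_3)+\hat\Omega_p^2Er_b-\widehat{[Er_b]}\dot\Omega_p\\
&+2\hat\Omega_pE\dot r_b+E\ddot r_b,\\
a_i={}&\ddot o_p+ge_3+R_p\hat\Omega_p^2x_i-R_p\hat x_i\dot\Omega_p .
\end{align*}
The \emph{full model} \cite[(10)--(14)]{nbm} reads
\begin{align}
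m_bE^Ta_b&=0,\label{ball}\\
m_p(\ddot o_p+ge_3)+m_bR_pa_b&=\textstyle\sum_i\mu_i,\label{trans}\\
J_p\dot\Omega_p+\hat\Omega_pJ_p\Omega_p+m_b\widehat{[Er_b]}a_b&=\textstyle\sum_i\hat x_iR_p^T\mu_i,\label{rot}\\
m_il_i\dot\omega_i&=\hat q_i(T_i-m_ia_i),\label{tether}\\
J_i\dot\Omega_i+\hat\Omega_iJ_i\Omega_i&=M_i,\label{quad}
\end{align}
where the tension in the $i$th tether is
\begin{equation}\label{tension}
\mu_i=q_iq_i^T(T_i-m_ia_i)+m_il_i\|\omega_i\|^2q_i .
\end{equation}

These equations determine $\alpha=(\ddot r_b,\ddot o_p,\dot\Omega_p)$ uniquely. Indeed, the coefficient of $\alpha$ on the left of \eqref{ball}--\eqref{rot} is the positive definite kinetic energy matrix $M_{bp}$ of the ball and plate. With $G_i=[0\ \ I\ \ {-R_p\hat x_i}]$, substituting \eqref{tension} changes it to
$$\mathcal M=M_{bp}+\textstyle\sum_im_iG_i^Tq_iq_i^TG_i,$$
which is again positive definite. Hence $\alpha$ and the $\dot\omega_i$ are affine in the thrusts, with coefficients that are smooth functions of $(X,q,\omega)$. The plate's horizontal position and velocity occur neither in these coefficients nor in the controller, so their initial values are arbitrary throughout.

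\section{Control Design and Stability}\label{cd}
The controller is first constructed for the \emph{point mass model}, in which \eqref{quad} is dropped and $T_i$ is a freely chosen vector $u_i=u_i^{\parallel}+u_i^{\perp}$, split along and across the tether. The resulting state feedback $u_i$ then serves as the command for the $i$th quadrotor. We use two textbook facts, whose proofs are included.

\begin{lemma}\label{lem}
(a) If $J,D,K$ are symmetric and positive definite, the state matrix of $J\ddot\xi+D\dot\xi+K\xi=0$ is Hurwitz.

(b) If $A$ and $B$ are Hurwitz, the origin of
$$\dot y=Ay+O(\|y\|^2+\|z\|),\qquad \dot z=Bz+O(\|z\|^2)$$
is exponentially stable. The variable $z$ may be absent.
\end{lemma}

\subsubsection*{Proof}
(a) An eigenvalue satisfies $(v^*Jv)\lambda^2+(v^*Dv)\lambda+v^*Kv=0$ for some complex vector $v\ne0$. A quadratic with positive coefficients has its roots in the open left half plane.

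(b) The matrix $P=\int_0^\infty e^{A^Tt}e^{At}dt$ is positive definite and satisfies $A^TP+PA=-I$. Define $S$ from $B$ in the same way. For some $c>0$,
$$\tfrac{d}{dt}\,y^TPy\le-\|y\|^2+c\|y\|\|z\|+O(\|y\|^3).$$
Therefore $V=y^TPy+c^2z^TSz$ satisfies
$$\dot V\le-\tfrac12\|y\|^2-\tfrac{c^2}{2}\|z\|^2+O(\|y\|^3+\|z\|^3).$$
On a small sublevel set of $V$ this gives $\dot V\le-\gamma V$ with $\gamma>0$. $\Box$

\subsection{Parallel components}
\subsection*{Partial Feedback Linearization}
The accelerations desired for the plate are $\ddot o_p=U_1$ and $\dot\Omega_p=U_2$, where
\begin{align*}
U_1&=-R_pe_3(k_5\dot h+k_6h)+R_pE(k_4r_b+k_3\dot r_b-n),\\
U_2&=-k_2\eta-k_1\Omega_p,\qquad \eta=\tfrac12(R_p-R_p^T)^\vee,\\
n&=E^T(\hat\Omega_p^2Er_b+2\hat\Omega_pE\dot r_b+gR_p^Te_3).
\end{align*}
Inserting them into \eqref{ball} gives the \emph{ideal loop} \cite[(23)--(25)]{nbm}:
\begin{equation}\label{ideal}
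\begin{gathered}
\ddot r_b=-k_4r_b-k_3\dot r_b+E^T\widehat{[Er_b]}U_2,\\
\ddot o_p=U_1,\qquad\dot\Omega_p=U_2 .
\end{gathered}
\end{equation}
We denote these accelerations by $\alpha_d(X)$. The functions $n,U_1,U_2$ are smooth in $X$ and vanish at $X=0$. Thus \eqref{ideal} defines a smooth system $\dot X=\Phi_0(X)$ with $\Phi_0(0)=0$. The following contains \cite[Theorem 1]{nbm}.

\begin{thm}\label{reduced}
For all positive $k_1,\dots,k_6$, the matrix $A_0=D\Phi_0(0)$ is Hurwitz, and $X=0$ is exponentially stable for the ideal loop.
\end{thm}

\subsubsection*{Proof}
We have $\eta=\theta+O(\|X\|^2)$, $\dot\theta=\Omega_p+O(\|X\|^2)$ and
\begin{align*}
\ddot h={}&-(e_3^TR_pe_3)(k_5\dot h+k_6h)\\
&+(e_3^TR_pE)(k_4r_b+k_3\dot r_b-n).
\end{align*}
Since $e_3^TE=0$, the last term is a product of two factors that vanish at $X=0$. So is $E^T\widehat{[Er_b]}U_2$. The linearization is therefore
\begin{gather*}
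\ddot r_b+k_3\dot r_b+k_4r_b=0,\qquad\ddot h+k_5\dot h+k_6h=0,\\
\ddot\theta+k_1\dot\theta+k_2\theta=0,
\end{gather*}
and Lemma \ref{lem} applies. $\Box$

\subsection*{The internal dynamics}
By Theorem \ref{reduced}, a solution of the ideal loop with $X\to0$ decays exponentially. Then $\ddot o_p=U_1=O(\|X\|)$ is integrable, so $\dot o_p$ has a finite limit. This is \cite[Claim 1]{nbm}.

\subsubsection*{Obtaining $u_i^{\parallel}$}
Let $F$, $\tau$ and $a_{id}$ be the values at $\alpha=\alpha_d$ of the left sides of \eqref{trans} and \eqref{rot} and of $a_i$. The desired tensions $\mu_{id}(X)$ are the least norm solution of
$$\textstyle\sum_i\mu_{id}=F,\qquad\sum_i\hat x_iR_p^T\mu_{id}=\tau,$$
and the desired tether directions are $q_{id}=\mu_{id}/\|\mu_{id}\|$. These are defined and smooth near $X=0$ under the following condition.
\begin{itemize}
\item[(A1)] The points $x_1,x_2,x_3$ are not collinear, and each $\mu_{id}(0)$ is nonzero.
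\end{itemize}
The parallel component is
\begin{equation}\label{upar}
u_i^{\parallel}=q_iq_i^T(\mu_{id}+m_ia_{id})-m_il_i\|\omega_i\|^2q_i .
\end{equation}
In the point mass model, \eqref{tension} becomes $\mu_i=q_iq_i^T(\mu_{id}+m_i(a_{id}-a_i))$, so $\alpha$ and the $a_i$ are smooth functions of $(X,q)$ alone. If $q_i=q_{id}$ for every $i$, then $\alpha=\alpha_d$, $\mu_i=\mu_{id}$ solves these equations together with \eqref{ball}--\eqref{rot}. By uniqueness it is the actual solution. Thus
\begin{equation}\label{X}
\dot X=\Phi(X,q),\qquad\Phi(X,q_d(X))=\Phi_0(X),
\end{equation}
for a smooth map $\Phi$, whose formula we shall not need.

\subsection{Perpendicular components}
Let $\omega_{id}=q_{id}\times\dot q_{id}$, and define the tether errors $e_{q_i}=q_{id}\times q_i$ and $e_{\omega_i}=\omega_i+\hat q_i^2\omega_{id}$.\footnote{The square on $\hat q_i$ is missing in \cite{nbm} but present in \cite[(32)]{lee}, from which this law is quoted. We have also corrected two other misprints in \cite{nbm}: $\ddot\Omega_p$ for $\dot\Omega_p$ in (25), and a missing factor $m_b$ in $N_2$.} At this stage of the design, derivatives are taken along the point mass model. By \eqref{X}, $\omega_{id}$ is a smooth function of $(X,q)$, and $\dot\omega_{id}$ is a smooth function of $(X,q,\omega)$. The perpendicular component is
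\begin{equation}\label{uperp}
\begin{aligned}
u_i^{\perp}&=-m_i\hat q_i^2a_i+m_il_i\hat q_iv_i,\\
v_i&=k_7e_{q_i}+k_8e_{\omega_i}+(q_i^T\omega_{id})\dot q_i+\hat q_i^2\dot\omega_{id},
\end{aligned}
\end{equation}
with $a_i=a_i(X,q)$ as above. This completes a smooth feedback $u_i(X,q,\omega)$. Since $\hat q_i^3=-\hat q_i$ and $v_i\perp q_i$, setting $T_i=u_i$ in \eqref{tether} gives the closed loop tether equation of \cite{nbm},
\begin{equation}\label{cl}
\dot\omega_i+k_7e_{q_i}+k_8e_{\omega_i}+(q_i^T\omega_{id})\dot q_i+\hat q_i^2\dot\omega_{id}=0 .
\end{equation}

By \emph{hover} we mean the state $(X,q,\omega)=(0,\bar q,0)$, where $\bar q=q_d(0)$. There $\dot X$ and $\dot q$ vanish, hence so do $\omega_{id}$, $\dot\omega_{id}$ and, by \eqref{cl}, $\dot\omega_i$. So hover is an equilibrium, at which $\ddot o_p=0$ and $u_i$ equals $\bar u_i=\mu_{id}(0)+m_ige_3$.

\begin{claim}\label{pm}
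Under (A1), for all positive $k_1,\dots,k_8$, the Jacobian $A$ of the closed loop point mass model at hover is Hurwitz.
\end{claim}

\subsubsection*{Proof of claim \ref{pm}}
Put $s_i=q_i-q_{id}$. In each of the products
\begin{gather*}
e_{q_i}=q_{id}\times s_i,\quad\omega_i=q_i\times\dot q_i,\quad\dot\omega_i=q_i\times\ddot q_i,\\
\omega_{id}=q_{id}\times\dot q_{id},\quad\dot\omega_{id}=q_{id}\times\ddot q_{id},
\end{gather*}
the second factor vanishes at hover, so to first order the first factor may be replaced by $\bar q_i$. The term $(q_i^T\omega_{id})\dot q_i$ is of second order. Using $\hat q_i^3=-\hat q_i$ again, we find that \eqref{cl} linearizes to $\bar q_i\times(\ddot s_i+k_8\dot s_i+k_7s_i)=0$. In the linearized system, $s_i$ is a difference of two vectors tangent to $S^2$ at $\bar q_i$, so $s_i\perp\bar q_i$. Together with \eqref{X}, this shows that every solution of the linearized system satisfies
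\begin{equation}\label{tri}
\ddot s_i+k_8\dot s_i+k_7s_i=0,\qquad\dot X=A_0X+Ls,
\end{equation}
where $L=D_q\Phi(0,\bar q)$. By Lemma \ref{lem}(a), $s$ and $\dot s$ tend to zero. Since $A_0$ is Hurwitz, so do $X$ and $\dot X$. Consequently so do the variations of $q=q_d(X)+s$ and of $\omega_i=q_i\times\dot q_i$. All solutions of the linearized system tend to zero, so $A$ is Hurwitz. $\Box$

\subsection{Quadrotor inputs}
Let $b_{1i}(t)\in S^2$ be a heading command and put $b_{3i}=u_i/\|u_i\|$. The desired attitude of the $i$th quadrotor is
$$R_{id}=\begin{bmatrix}\dfrac{-\hat b_{3i}^2b_{1i}}{\|\hat b_{3i}^2b_{1i}\|}&\dfrac{\hat b_{3i}b_{1i}}{\|\hat b_{3i}b_{1i}\|}&b_{3i}\end{bmatrix}.$$
It is defined for all $t$ on a fixed neighbourhood of hover under the following condition.
\begin{itemize}
\item[(A2)] Each $b_{1i}$ is smooth, and $\inf_t\|\bar u_i\times b_{1i}(t)\|>0$.
\end{itemize}
For example, suppose that the $x_i$ lie in the plane of the plate and form a triangle with the centre of mass in its interior. Then $\mu_{id}(0)=\lambda_i(m_p+m_b)ge_3$, where the $\lambda_i>0$ are the barycentric coordinates of the centre of mass. So (A1) holds, and (A2) holds for all smooth horizontal headings.

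With $Q_i=R_{id}^TR_i$ and $\Omega_{id}=(R_{id}^T\dot R_{id})^\vee$, the errors and the inputs are
\begin{align}
e_{R_i}={}&\tfrac12(Q_i-Q_i^T)^\vee,\qquad e_{\Omega_i}=\Omega_i-Q_i^T\Omega_{id},\nonumber\\
f_i={}&\|u_i\|,\label{f}\\
M_i={}&-\frac{k_R}{\epsilon^2}e_{R_i}-\frac{k_\Omega}{\epsilon}e_{\Omega_i}+\hat\Omega_iJ_i\Omega_i\nonumber\\
&-J_i(\hat\Omega_iQ_i^T\Omega_{id}-Q_i^T\dot\Omega_{id}).\label{M}
\end{align}

Here $R_{id}$ is differentiated along the full model. To see that this is not circular, let $y$ be local coordinates for $(X,q,\omega)$ centred at hover. Then $R_{id}$ depends on $(t,y)$, while $\dot y$ depends on $y$ and the $R_j$. Thus $\Omega_{id}$ depends on $t$, $y$ and the $R_j$, and $\dot\Omega_{id}$ depends in addition on the $\Omega_j$. Neither involves the moments.

Write $Q_i=\exp\hat\theta_i$ near the identity and put $z=(\theta_i,e_{\Omega_i})_{i=1,2,3}$. Given $t$ and $y$, the vector $z$ determines first the $R_i$ and then the $\Omega_i$, and conversely. We may therefore use $(y,z)$ as the state.

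\begin{thm}\label{main}
Consider the full model \eqref{ball}--\eqref{tension} with the inputs \eqref{f} and \eqref{M}, and assume (A1) and (A2). For all positive $k_1,\dots,k_8,k_R,k_\Omega$ and every $\epsilon>0$, the equilibrium $(y,z)=0$ is exponentially stable. At this equilibrium,
$$(r_b,\dot r_b,h,\dot h,R_p,\Omega_p)=(0,0,0,0,I,0)$$
and the errors $e_{q_i},e_{\omega_i},e_{R_i},e_{\Omega_i}$ vanish. Along every solution in its region of attraction, the horizontal velocities $e_1^T\dot o_p$ and $e_2^T\dot o_p$ are bounded and have finite limits.
\end{thm}

\subsubsection*{Proof}
Differentiating the definitions gives $\dot Q_i=Q_i\hat e_{\Omega_i}$ and
$$\dot e_{\Omega_i}=\dot\Omega_i+\hat\Omega_iQ_i^T\Omega_{id}-Q_i^T\dot\Omega_{id}.$$
By \eqref{quad} and \eqref{M}, the attitude errors therefore obey the autonomous system
$$\dot Q_i=Q_i\hat e_{\Omega_i},\qquad J_i\dot e_{\Omega_i}=-\frac{k_R}{\epsilon^2}e_{R_i}-\frac{k_\Omega}{\epsilon}e_{\Omega_i}.$$
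To first order $e_{R_i}=\theta_i$ and $e_{\Omega_i}=\dot\theta_i$, so its linearization is
$$J_i\ddot\theta_i+\frac{k_\Omega}{\epsilon}\dot\theta_i+\frac{k_R}{\epsilon^2}\theta_i=0 .$$
By Lemma \ref{lem}(a), $\dot z=Bz+O(\|z\|^2)$ with $B$ Hurwitz.

The remaining equations differ from those of the point mass model only through the thrust error
$$T_i-u_i=\|u_i\|\,R_{id}(Q_i-I)e_3 .$$
This is $O(\|z\|)$ uniformly in time, because $R_{id}$ is a rotation. Since the accelerations are affine in the thrusts,
$$\dot y=Ay+O(\|y\|^2+\|z\|),\qquad\ddot o_p=O(\|y\|+\|z\|).$$
Claim \ref{pm} and Lemma \ref{lem}(b) now give exponential stability. Along any solution that tends to the equilibrium, $\ddot o_p$ thus decays exponentially, and so $\dot o_p$ converges. $\blacksquare$

\medskip
This proves \cite[Theorem 3]{nbm}, with any value for its threshold $\epsilon^*$. The region of attraction may depend on the gains and on $\epsilon$. The two remarks below are not used in the proof.

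\begin{remark}
The text of \cite{nbm} allows the accelerations in $u_i$ to be evaluated in more than one way. We chose a way that produces its closed loop equation \eqref{cl}, but Theorem \ref{main} also holds for the following variants.

If $a_i$ replaces $a_{id}$ in \eqref{upar}, as in \cite{lee}, then $\mu_i=q_iq_i^T\mu_{id}$. Equations \eqref{X} and \eqref{cl} still hold and the proof is unchanged.

One may also use $a_{id}$ for $a_i$ in \eqref{uperp}, or leave $\mu_{id}$ unprojected in \eqref{upar}. With $\Pi_i=I-q_iq_i^T$, these changes add $m_i\Pi_i(a_{id}-a_i)$ and $\Pi_i\mu_{id}$, respectively, to $u_i$. Both are perpendicular to $q_i$, so \eqref{X} is unaffected. Put $\nu_i=\|\mu_{id}(0)\|$ and $w=\sum_j\nu_jG_j^Ts_j$. To first order,
$$\Pi_i\mu_{id}=-\nu_is_i,\qquad a_i-a_{id}=G_i\mathcal M^{-1}w,$$
with $M_{bp}$ for $\mathcal M$ if the first variant is also in use. The added force, divided by $m_il_i$, appears on the right of the $i$th oscillator in \eqref{tri}. After multiplying that equation by $l_i\nu_i$, the two changes add symmetric stiffness terms with the quadratic forms $w^T\mathcal M^{-1}w$ and $\sum_i\nu_i^2\|s_i\|^2/m_i$. Both are nonnegative, so Lemma \ref{lem}(a) still applies.
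\end{remark}

\begin{remark}
In the ideal loop \eqref{ideal}, the ball and the height need not start near zero. Suppose only that
$$H=\tfrac12\|\Omega_p\|^2+\tfrac12k_2\,\mathrm{tr}(I-R_p)<2k_2$$
initially. We have $\dot H=-k_1\|\Omega_p\|^2$, and $\eta$ vanishes only at $I$ and at half turns, where $H\ge2k_2$. LaSalle's invariance principle \cite{khalil} gives $(R_p,\Omega_p)\to(I,0)$. Then $\xi=(r_b,\dot r_b,h,\dot h)$ solves a linear equation $\dot\xi=(A_1+\Delta(t))\xi+d(t)$, where $A_1$ is the Hurwitz block of $A_0$ belonging to $\xi$ and $\Delta,d\to0$. If $A_1^TP+PA_1=-I$, then $\frac{d}{dt}\xi^TP\xi\le-\frac12\|\xi\|^2+C\|d\|^2$ for large $t$. Hence $\xi\to0$ from every initial value.
\end{remark}

\end{document}
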